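\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\one}{\bm 1}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Spurious Minima of the Product-Marginal MMD Criterion\\ for Unlabeled Finite Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine whether the components of unlabeled finite mixtures can be found by local minimization of the product-marginal maximum mean discrepancy (PM-MMD) of Kanamori, Hirose and Yamamoto. Their guarantees describe this loss below an unspecified small level. We show that the guarantees do not extend to the whole landscape, even when all $m$ components are product distributions with linearly independent marginals. We first prove that good conditioning forces a spurious local minimum. Let $\kappa$ be the product of the condition numbers of the two marginal Gram matrices. Every model with $\kappa\le m/16$ has a spurious minimum, whereas for $m\ge33$ some model with $\kappa=m/8+1$ has none. If $\kappa$, the search radius and the column sums of the mixing matrix are bounded, descent from a random start reaches a component with probability $e^{-\Omega(m)}$. We then construct models with polynomial condition number whose loss has $e^{\Omega(m)}$ spurious local minima. For Gaussian and discrete kernels, these minima have inverse-polynomial depth and appear in the empirical loss at polynomial sample sizes. Finally, we show that this count is optimal up to the constant in the exponent, and that it requires $\kappa=\Omega(m/\log m)$.
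\end{abstract}

\section{Introduction}

In weakly supervised learning, the data often consist of several unlabeled samples that mix the same latent classes in different unknown proportions. Each class distribution is then an affine combination of the observed distributions. The difficulty is to decide which affine combinations are classes.

Kanamori, Hirose and Yamamoto~\cite{KHY} use independence for this purpose. Under rank and no-cancellation conditions, they show that an affine combination with two independent coordinates must be a component. They measure dependence by the product-marginal maximum mean discrepancy (PM-MMD), whose square is a quartic polynomial in the affine weights. Their Theorems~4 and~5 show that a sufficiently low sublevel set of this loss has one piece for each target component. Their implementation looks for these pieces by multi-start local optimization, and better solvers are left for future work.

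This paper asks how far that local picture extends. We work in the most favorable case of their theory, where all $m$ components are product distributions and both families of marginals are linearly independent. The identifiability and Hessian assumptions of~\cite{KHY} then hold automatically. We measure conditioning by $\kappa$, the product of the condition numbers of the two marginal Gram matrices.

Our first result applies to every well-conditioned model. If $\kappa\le m/16$, the loss has a spurious local minimum. The threshold is sharp up to a factor of about two, since there are models with $\kappa=m/8+1$ and no spurious minimum. A benign landscape is therefore possible only if the condition number grows at least linearly in $m$. The same barrier gives an exponential lower bound on the number of random starts needed by descent methods.

Our second result determines the worst-case number of local minima, which is $e^{\Theta(m)}$. The lower bound holds with polynomial conditioning and, for Gaussian and discrete kernels, with minima of inverse-polynomial depth. To prove it, we embed a cubic function on a sphere into the loss. A Gaussian cubic in $q$ variables has exponentially many local maxima, but its tensor rank is of order $q^2$, and each product component supplies only one rank-one term. That route would give $e^{\Omega(\sqrt m)}$ minima. We show that a cubic of rank $O(q)$ already has exponentially many nondegenerate maxima. We also show that no model with $\kappa=o(m/\log m)$ has exponentially many minima of inverse-polynomial depth among the mixtures of its components.

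Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:loss} sets up the loss. Section~\ref{sec:trap} treats well-conditioned models. Section~\ref{sec:count} bounds the number of minima from both sides, and Section~\ref{sec:conclusion} lists open questions. Notation is collected in Appendix~\ref{app:notation}, and the other appendices contain the proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Independence as an identifying signal.}
Hirose, Narahara and Kanamori~\cite{HNK} estimate mixture proportions under conditional independence by the method of moments. The PM-MMD criterion for $m$ components is due to~\cite{KHY}. To our knowledge, the level-set theorems of that paper are the only earlier results on its landscape. They concern neighborhoods of the targets, whereas our results concern the rest of the search domain.

\paragraph{Tensor methods.}
With the mixture index as a third view, our model is a three-way tensor decomposition. Uniqueness, stability and algorithms are available under weak rank conditions~\cite{BCV,LP,Sivan}. In our setting all three factors have full column rank, so simultaneous diagonalization recovers them~\cite{LRA}. The lower bounds below therefore concern local search on PM-MMD, and do not say that recovery is computationally hard.

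\paragraph{Benign nonconvex landscapes.}
Orthogonal tensor decomposition~\cite{GHJY} and well-conditioned matrix sensing~\cite{BNS} admit objectives without spurious local minima. Zhang, Sojoudi and Lavaei~\cite{ZSL} found the sharp conditioning threshold for rank-one sensing. Our threshold points in the opposite direction, because good conditioning creates a spurious minimum. Logarajah, Knoblauch and Sharrock~\cite{LKS} study MMD landscapes for fitting weighted particles to a fixed target. In PM-MMD, both distributions being compared depend on the parameter. Disconnected sublevel sets are a standard obstruction to local search; see~\cite{Gamarnik}.

\paragraph{Random landscapes.}
Auffinger, Ben Arous and \v Cern\'y~\cite{ABC} computed the expected number of local optima of spherical spin glasses, and Subag~\cite{Subag} proved concentration. The Kac--Rice method was applied to sums of ridge functions by Ge and Ma~\cite{GM} and by Maillard, Ben Arous and Biroli~\cite{MBB}. Our Proposition~\ref{prop:cubic} follows the approach of~\cite{MBB}, and its exponent comes from the three-spin exponent $\frac12\log2-\frac13$ of~\cite{ABC}. We prove it in full because we need a lower bound on maxima with uniformly definite Hessians.

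\section{The PM-MMD Loss for Product Components}
\label{sec:loss}

Let $p_i=p_{i1}\otimes p_{i2}$, $i\in[m]$, be probability densities on $\mathcal X_1\times\mathcal X_2$, with $m\ge2$. The observed mixtures are $\bm U=\Theta\bm p$, where $\Theta$ is an invertible row-stochastic $m\times m$ matrix. Put
\[
 \A=\{\beta\in\R^m\mid\one^T\beta=1\},\qquad
 \Delta_{\bar r}=\{r\in\A\mid\|r\|_1\le\bar r\}.
\]
A weight vector $r\in\A$ gives the candidate $r^T\bm U=\sum_i\beta_ip_i$, where $\beta=\Theta^Tr\in\A$. The targets are the vertices $\beta=e_i$. As in~\cite{KHY}, we assume $\bar r>\max_i\|(\Theta^T)^{-1}e_i\|_1$. Then every $\beta$ in the probability simplex comes from a point of $\Delta_{\bar r}$.

We use a product kernel $k_1\otimes k_2$ with $k_j(x,x)\le1$. Let $a_i$ and $b_i$ be the kernel mean embeddings of $p_{i1}$ and $p_{i2}$. For any two families of vectors indexed by $[m]$, write
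\[
 \Cov_\beta(a,b)=\sum_i\beta_i\,a_i\otimes b_i-\Bigl(\sum_i\beta_ia_i\Bigr)\otimes\Bigl(\sum_i\beta_ib_i\Bigr),
\]
and measure it in Hilbert--Schmidt norm. The squared PM-MMD of the candidate is
\begin{equation}\label{eq:loss}
 d(r)=f(\beta):=\|\Cov_\beta(a,b)\|^2=\tr(C_\beta GC_\beta H),
 \qquad C_\beta:=\diag(\beta)-\beta\beta^T,
\end{equation}
where $G$ and $H$ are the Gram matrices of $(a_i)$ and $(b_i)$. Since $C_\beta\one=0$, we take $G$ and $H$ to be centered, and regard them as operators on $\one^\perp$.

We call the model \emph{regular} if $G$ and $H$ are positive definite on $\one^\perp$. With eigenvalues taken on that space, define
\[
 \lambda=\lambda_{\min}(G)\lambda_{\min}(H),\qquad
 \kappa=\lambda_{\max}(G)\lambda_{\max}(H)/\lambda .
\]
Every symmetric $X$ with $X\one=0$ satisfies
\begin{equation}\label{eq:sandwich}
 \lambda\|X\|_F^2\le\tr(XGXH)\le\kappa\lambda\|X\|_F^2 .
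\end{equation}
For $h\perp\one$, we have $C_{\beta+h}=C_\beta+X_h-hh^T$ with $X_h=\diag(h)-h\beta^T-\beta h^T$. Hence
\begin{equation}\label{eq:hessian}
 \nabla^2f(\beta)[h,h]=2\tr(X_hGX_hH)-4h^TGC_\beta Hh .
\end{equation}

In a regular model, both marginal families are affinely independent. They have mass one, so they are linearly independent and the subset-rank condition of~\cite{KHY} holds. The no-cancellation condition is vacuous. By~\eqref{eq:sandwich}, the zeros of $f$ are exactly the vertices. At a vertex, $X_h$ has diagonal entries $\pm h_j$, so the Hessian is at least $2\lambda I$. We call any other local minimum \emph{spurious}.

Our constructions need one mild property of the kernels.

\begin{assumption}\label{ass:rich}
There is $\omega\in(0,1]$ such that each of $\mathcal X_1,\mathcal X_2$ carries $m$ probability densities whose centered Gram matrix is at least $\omega I$ on $\one^\perp$.
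\end{assumption}

Characteristic kernels satisfy this for some $\omega>0$ whenever each space carries $m$ linearly independent densities. The discrete kernel on $m$ letters allows $\omega=1$. A Gaussian kernel on $\R$ with fixed bandwidth allows $\omega=1/2$, by taking narrow bumps far apart.

\begin{lemma}\label{lem:realize}
Under Assumption~\ref{ass:rich}, let $G_0,H_0$ be positive definite operators on $\one^\perp$ of norm at most one. Then some regular model has $G=\omega m^{-2}G_0$ and $H=\omega m^{-2}H_0$.
\end{lemma}

Appendix~\ref{app:realize} contains the proof. To exclude minima that disappear under small perturbations, we count them as follows.

\begin{definition}
A \emph{well of depth} $\gamma>0$ for a continuous function $g$ is a nonempty compact set $\mathcal W$ such that $g\ge\min_{\mathcal W}g+\gamma$ on the boundary of $\mathcal W$.
\end{definition}

Every strict local minimum lies in arbitrarily small wells. Conversely, any continuous function that differs from $g$ by less than $\gamma/2$ has a local minimum in the interior of each well of depth $\gamma$.

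Let $\widehat d$ be the empirical loss based on $n$ observations from each mixture. By Theorem~3 and Section~5.2 of~\cite{KHY}, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
 \sup_{\Delta_{\bar r}}|\widehat d-d|\le
 40\,\bar r^4m\Bigl(1+\sqrt{\log(2m^2/\delta)}\Bigr)n^{-1/2}.
\end{equation}
Thus wells of inverse-polynomial depth give local minima of $\widehat d$ at polynomial sample sizes.

\section{Spurious Minima in Well-Conditioned Models}
\label{sec:trap}

We begin with perfectly conditioned components. We then find the range of $\kappa$ in which a spurious minimum is unavoidable, and derive the consequence for multi-start search.

\subsection{The conditioning threshold}

\begin{example}\label{ex:five}
Let $p_i$ be the point mass at $(i,i)$, and use the discrete kernel. Then $\kappa=\lambda=1$ and $f(\beta)=\|\beta\|^2-2\sum_i\beta_i^3+\|\beta\|^4$. For $h\perp\one$,
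\begin{equation}\label{eq:barycenter}
 f(\one/m+h)=\frac{m-1}{m^2}+\Bigl(1-\frac4m\Bigr)\|h\|^2-2\sum_ih_i^3+\|h\|^4 .
\end{equation}
The uniform mixture is therefore a strict local minimum for every $m\ge5$. Its loss is below $1/m$, although it has the largest mutual information of all mixtures of the $p_i$.
\end{example}

The next theorem shows that symmetry plays no role in this example.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] In every regular model with $\kappa\le m/16$, the loss has a spurious local minimum on $\A$, and also one on $\Delta_{\bar r}$. Each can be chosen with $\max_i\beta_i<1/2$ and with loss between $\lambda/(4m)$ and $\kappa\lambda/m$.
\item[(b)] Let $m\ge33$, and let Assumption~\ref{ass:rich} hold. There is a regular model with $\kappa=m/8+1$ that has no spurious local minimum on $\A$, nor on $\Delta_{\bar r}$ for sufficiently large $\bar r$.
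\end{enumerate}
\end{theorem}

Appendix~\ref{app:threshold} contains the proof.

\begin{remark}
The proof shows that $f\ge\lambda/16$ on each hyperplane $\beta_i=1/2$. These hyperplanes separate the vertices from each other and from $\one/m$. For $\kappa\lambda/m\le c<\lambda/16$, the set $\{d\le c\}$ therefore has at least $m+1$ connected components. In the range of part~(a), the level up to which Theorem~4 of~\cite{KHY} holds is thus at most $\kappa\lambda/m$, although the Hessian of $f$ at every target is at least $2\lambda I$.
\end{remark}

\subsection{A lower bound for multi-start descent}

A \emph{descent path} is a continuous path in $\Delta_{\bar r}$ along which $\widehat d$ never exceeds its initial value. Projected gradient flow produces such a path. So does projected gradient descent, after linear interpolation, if the step size is at most the inverse of the smoothness constant. Let $\bar\theta$ be the largest column sum of $\Theta$.

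\begin{theorem}\label{thm:restart}
Consider a regular model, and suppose that $\sup_{\Delta_{\bar r}}|\widehat d-d|\le\lambda/100$.
\begin{enumerate}
\item[(a)] If $\|\Theta^Tr^0\|^2\le1/(64\kappa)$, then $\max_i\beta_i<1/2$ along every descent path from $r^0$.
\item[(b)] Let $r^0$ have a permutation-invariant log-concave law on $\Delta_{\bar r}$, such as the uniform law. Then the hypothesis of (a) fails with probability at most
\[
 m\,2^{-m/(384\,\kappa\bar\theta\bar r^2)} .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:restart} contains the proof. When $\kappa$, $\bar\theta$ and $\bar r$ are bounded, $e^{\Omega(m)}$ random starts are needed before any run puts half of its weight on one component.

\begin{remark}
The flow-cytometry experiments in~\cite{KHY} use $\Theta=\rho I+(1-\rho)\one\one^T/m$. For this family, $\bar\theta=1$ and $\bar r=2/\rho$ is admissible. Their solver also starts from the standard basis vectors and from the uniform vector. Part~(a) covers all these starts when $\rho^2+1/m\le1/(64\kappa)$. The theorem does not cover steps that jump across a barrier, which a line search may take. Its constants are also too large to say anything about those experiments.
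\end{remark}

\section{The Number of Spurious Minima}
\label{sec:count}

By Theorem~\ref{thm:threshold}, a benign landscape is possible only when $\kappa$ is at least of order $m$. We now show that polynomial values of $\kappa$ also allow the opposite extreme.

\subsection{An exponential lower bound}

\begin{theorem}\label{thm:many}
There are absolute constants $c,C,m_0>0$ with the following property. Let $m\ge m_0$, and let Assumption~\ref{ass:rich} hold. Then there is a regular model with $\kappa\le m^C$ and $\lambda\ge\omega^2m^{-C}$ for which $f$ has at least $e^{cm}$ pairwise disjoint wells of depth $\omega^2m^{-C}$. Every point of these wells satisfies $0<\beta_i\le1/4$ for all $i$.
\end{theorem}

Appendix~\ref{app:many} contains the proof. The theorem holds for every invertible $\Theta$. Each spurious minimizer is a proper mixture of the components, so a nonnegativity constraint on the candidate does not remove it. By~\eqref{eq:uniform}, the empirical loss has at least $e^{cm}$ such minima with probability $1-\delta$ once $n$ exceeds a polynomial in $m$, $\bar r$, $1/\omega$ and $\log(1/\delta)$.

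The construction starts from a cubic with few terms and many maxima. Let $\chi(y)=y^3-3y$, and let $S^q$ be the unit sphere in $\R^{q+1}$.

\begin{proposition}\label{prop:cubic}
There is an integer $\alpha$ such that, for all large $q$, one can find $g_0,g_1,\ldots,g_{\alpha q}\in\R^{q+1}$ of norm at most $q$ for which
\[
 T(x)=\langle g_0,x\rangle+\sum_{j=1}^{\alpha q}\chi(\langle g_j,x\rangle)
\]
has at least $e^{q/200}$ critical points on $S^q$ with Riemannian Hessian at most $-I$.
\end{proposition}

Appendix~\ref{app:cubic} contains the proof. Given $T$, we choose $O(q)$ product components so that, on an affine slice of $\A$, the loss is approximately a constant plus $(\|x\|^2-1)^2-2\varepsilon T(x)$. It remains to confine $\beta$ to this slice, using only terms that can occur in~\eqref{eq:loss}. We take five copies of the components and penalize covariance with the copy label. The spurious minimum of Example~\ref{ex:five} then holds the weights of the five copies near $1/5$.

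\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] For a product kernel and any $m$ components, of product form or not, the squared PM-MMD has at most $2^{m+1}$ pairwise disjoint wells in $\A$. In particular, it has at most $2^{m+1}$ strict local minima there.
\item[(b)] In a regular model, the probability simplex contains at most
\[
 (m+1)^{8\kappa}\bigl(1+540\kappa^2/\gamma\bigr)^{24\kappa}
\]
pairwise disjoint wells of $f$ of depth $\gamma\lambda$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Part~(a) shows that the count in Theorem~\ref{thm:many} is optimal up to the value of $c$. Since $\tr G,\tr H\le m$, we have $\lambda\le4$. Part~(b) therefore shows that $e^{\Omega(m)}$ wells of inverse-polynomial depth in the simplex require $\kappa=\Omega(m/\log m)$. Polynomial growth of $\kappa$ cannot be avoided in Theorem~\ref{thm:many}.

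\section{Concluding Remarks}
\label{sec:conclusion}

We have described the global behavior of PM-MMD for product components. A spurious minimum is unavoidable when $\kappa\le m/16$. For larger polynomial values of $\kappa$, the loss can have no spurious minimum or exponentially many. Identifiability and positive curvature at the targets are therefore not enough to justify candidate generation by descent. Held-out scoring can reject a spurious candidate, but it cannot supply a target that the search did not reach. For regular models, spectral initialization is a natural remedy.

Three quantitative questions remain. The threshold in Theorem~\ref{thm:threshold} is determined only up to a factor of about two. The constant $c$ in Theorem~\ref{thm:many} is small, and we do not know the smallest admissible exponent in the bound on $\kappa$. Our constructions also fix the kernel before the model, so they leave open what a data-dependent kernel can achieve.

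\appendix

\section{Notation}
\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$m$, $n$ & Number of components; sample size per mixture\\
$\A$, $\Delta_{\bar r}$ & Vectors with sum one; those with $\ell_1$ norm at most $\bar r$\\
$r$, $\beta=\Theta^Tr$ & Weights on the mixtures; weights on the components\\
$d(r)=f(\beta)$, $\widehat d$ & Population and empirical squared PM-MMD\\
$G$, $H$ & Centered Gram matrices of the two marginal families\\
$\lambda$, $\kappa$ & Products of their least eigenvalues and of their condition numbers\\
$C_\beta$ & $\diag(\beta)-\beta\beta^T$\\
$\omega$, $\bar\theta$ & Constant in Assumption~\ref{ass:rich}; largest column sum of $\Theta$\\
$\|\cdot\|$ & Euclidean or operator norm; Hilbert--Schmidt norm for $\Cov_\beta$\\
\hline
\end{tabular}
\end{center}

\section{Proof of the Lemma in Section~\ref{sec:loss}}
\label{app:realize}

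\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $\psi_1,\ldots,\psi_m$ be the densities on $\mathcal X_1$ from Assumption~\ref{ass:rich}, with centered Gram matrix $\Gamma$. Define $J=\Gamma^{-1/2}G_0^{1/2}$ on $\one^\perp$ and $J\one=0$. The columns of $J$ sum to zero, and $|J_{ji}|\le\omega^{-1/2}$. Hence
\[
 p_{i1}=\frac1m\sum_j\bigl(1+\sqrt\omega J_{ji}\bigr)\psi_j
\]
is a probability density. For $h\perp\one$,
\[
 \Bigl\|\sum_ih_ia_i\Bigr\|^2=\omega m^{-2}(Jh)^T\Gamma Jh=\omega m^{-2}h^TG_0h.
\]
The second coordinate is treated in the same way.
\end{proof}

\section{Proofs of the Theorems in Section~\ref{sec:trap}}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\begin{proof}[Proof of (a)]
The set $\mathcal T=\{\beta\in\A\mid\max_i\beta_i\le1/2\}$ is compact. The diagonal entries of $C_\beta$ are $\beta_i(1-\beta_i)$, so~\eqref{eq:sandwich} gives
\begin{equation}\label{eq:barrier}
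 f(\beta)\ge\lambda/16\qquad\text{whenever some }\beta_i=1/2 .
\end{equation}
It also gives $f(\beta)\ge\lambda\|\beta\|^2/4\ge\lambda/(4m)$ on $\mathcal T$. On the other hand,
\[
 f(\one/m)\le\kappa\lambda(m-1)/m^2<\kappa\lambda/m\le\lambda/16 .
\]
A minimizer of $f$ over $\mathcal T$ therefore has $\max_i\beta_i<1/2$, and is a spurious local minimum on $\A$. The same argument applies to $\mathcal T\cap\Theta^T\Delta_{\bar r}$, which contains $\one/m$.
\end{proof}

\begin{proof}[Proof of (b)]
Define $g$ by $1+(m-1)g=8m/(m+8)$. Then $0<g<7/32<2/9$. Put $g_1=g$ and $g_i=1$ for $i\ge2$. Apply Lemma~\ref{lem:realize} with $H_0=I$ and with $G_0$ the compression of $\diag(g_i)$ to $\one^\perp$. The eigenvalues of $G_0$ are $1$ and $(1+(m-1)g)/m$, so $\kappa=m/8+1$. After dropping a positive factor,
\[
 f(\beta)=\sum_ig_i\beta_i^2\|\beta-e_i\|^2=Q(1+P)-2\sum_ig_i\beta_i^3,
\]
where $P=\|\beta\|^2$ and $Q=\sum_ig_i\beta_i^2$.

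Let $\beta$ be a local minimum on $\A$. Put $t=\beta_1$ and $B=1+P+Q$. For some multiplier $\mu$,
\begin{equation}\label{eq:lagrange}
 t\,[Q+g(1+P-3t)]=\mu,\qquad B\beta_i-3\beta_i^2=\mu\quad(i\ge2).
\end{equation}
Thus $\beta_2,\ldots,\beta_m$ take at most two values.

Suppose first that they are all equal. On the line of such points,
\[
 f=\frac{m^2}{\kappa(m-1)^2}(1-t)^2(t^2+\xi),\qquad \xi=\frac{(m-2)\kappa}{m^2}>\frac18 .
\]
The derivative in $t$ is a nonzero multiple of $(1-t)(2t^2-t+\xi)$. It vanishes only at $t=1$, so $\beta=e_1$.

Suppose next that two values $u<v$ occur. Then $3(u+v)=B$ and $\mu=3uv$, so $v>B/6\ge1/6$. If $\beta_i=\beta_j=v$ for distinct $i,j\ge2$, then
\[
 f(\beta+s(e_i-e_j))-f(\beta)=(2B-12v)s^2+4s^4,
\]
which is negative for small $s\ne0$. We may therefore assume $\beta=(t,v,u,\ldots,u)$. The bracket in~\eqref{eq:lagrange} is at least
\[
 v^2+g(1-3t+2t^2)\ge v^2-g/8>0 .
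\]
Hence $t$ and $u$ have the same sign, and
\begin{equation}\label{eq:samesign}
 |t|+(m-2)|u|=|1-v| .
\end{equation}
If $v=1$, then $\beta=e_2$. Assume $v\neq1$, and put $h=\beta-e_2$ and $\varphi(s)=f(e_2+sh)$. We have $\varphi(s)=c_2s^2+c_3s^3+c_4s^4$ with $c_4=\|h\|^2\sum_ig_ih_i^2$. Since $\varphi'(1)=0$, a direct calculation gives $\varphi''(1)=2c_4-6\varphi(1)$. Thus $3f(\beta)\le c_4$. We also have $f(\beta)\ge v^2\|h\|^2$. With~\eqref{eq:samesign}, this yields
\[
 3v^2\le(1-v)^2+gt^2+(m-2)u^2\le\tfrac{11}9(1-v)^2,
\]
and hence $v<2/5$. On the other hand, $3(u+v)=B\ge1+2v^2$ gives
\[
 (1-v)(1-2v)\le3u\le3(1-v)/31 .
\]
Hence $v\ge14/31>2/5$, a contradiction. All local minima on $\A$ are therefore vertices.

Finally, the quartic part of $f$ is positive definite on $\one^\perp$. At any sufficiently distant point, moving toward $\one/m$ strictly decreases $f$. For large $\bar r$, there is thus no local minimum on the boundary of $\Delta_{\bar r}$.
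\end{proof}

\subsection{Proof of Theorem~\ref{thm:restart}}
\label{app:restart}

\begin{proof}
For (a), let $\beta^0=\Theta^Tr^0$. Then $\|\beta^0\|\le1/8$, so $\max_i\beta_i^0<1/2$ and
\[
 \|C_{\beta^0}\|_F\le\|\beta^0\|+\|\beta^0\|^2\le\tfrac98\|\beta^0\| .
\]
By~\eqref{eq:sandwich}, $f(\beta^0)\le\lambda/32$. Along a descent path, $f\le\lambda/32+2\lambda/100<\lambda/16$. By~\eqref{eq:barrier}, no coordinate reaches $1/2$.

For (b), the row and column sums of $\Theta$ give $\|\Theta\|^2\le\bar\theta$. Hence $\|\Theta^Tr^0\|^2\le\bar\theta\bar r\|r^0\|_\infty$. Permutation invariance gives $\E|r_i^0|\le\bar r/m$, so $\Pr(|r_i^0|\le3\bar r/m)\ge2/3$. Borell's lemma~\cite{Borell} implies that if a symmetric convex set has log-concave probability at least $2/3$, then the complement of its $s$-fold dilate has probability at most $2^{-s/2}$, for $s\ge1$. Therefore
\[
 \Pr\bigl(\|r^0\|_\infty>3s\bar r/m\bigr)\le m2^{-s/2}.
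\]
This bound is trivial for $s<1$. Take $s=m/(192\kappa\bar\theta\bar r^2)$.
\end{proof}

\section{Proofs of the Theorems in Section~\ref{sec:count}}

\subsection{Proof of Proposition~\ref{prop:cubic}}
\label{app:cubic}

We first record a consequence of two standard results on Gaussian matrices.

\begin{lemma}\label{lem:matrix}
There is $\delta_0>0$ with the following property. Fix a positive integer $\alpha$, and let $N=\alpha q$. Let $Z$ be an $N\times q$ standard Gaussian matrix. Let $D\ne0$ be a deterministic symmetric $N\times N$ matrix with $\sqrt q\,\|D\|\le\delta_0\|D\|_F$, and put
\[
 W=\frac{Z^TDZ-(\tr D)I}{\sqrt q\,\|D\|_F}.
\]
With probability tending to one as $q\to\infty$, uniformly in $D$,
\[
 \|W\|\le2.001,\qquad \det(2.002I-W)\ge e^{q/2}.
\]
\end{lemma}

\begin{proof}
By scaling and rotation, assume that $D$ is diagonal, $\|D\|_F^2=q$, and $\|D\|\le\delta_0<0.001$.

Gordon's inequality~\cite{Gordon} concerns centered Gaussian arrays $X_{ij},Y_{ij}$ with equal variances. Suppose that their covariances agree when the first indices agree, and that those of $X$ are at least those of $Y$ otherwise. Then $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-c_{ij})$ for any constants $c_{ij}$.

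Let $E\subset\R^N$ be compact. Take $i=(u,v)\in S^{q-1}\times E$, $j=w\in S^{N-1}$, and
\[
 X_{ij}=w^TZu+\xi,\qquad Y_{ij}=w^Th+u^Tg,\qquad c_{ij}=w^Tv,
\]
where $\xi,h,g$ are independent standard Gaussians of dimensions $1,N,q$. The covariances differ by $(1-u^Tu')(1-w^Tw')$, so the inequality applies, after approximation by finite index sets. It shows that $\dist(ZS^{q-1},E)+\xi$ dominates $\dist(h,E)-\|g\|$. Hence
\[
 \Pr(ZS^{q-1}\cap E\ne\emptyset)\le2\Pr(\dist(h,E)\le\|g\|).
\]
By exhaustion, this also holds for $E=\{v\mid|v^TDv-\tr D|\ge2.001q\}$. If $\|v-h\|\le\|g\|$, then
\[
 |v^TDv-\tr D|\le|h^TDh-\tr D|+2\|Dh\|\|g\|+\delta_0\|g\|^2 .
\]
By Chebyshev's inequality, the right side divided by $q$ tends to $2+\delta_0$ in probability, uniformly in $D$. This proves the norm bound.

For the determinant, it suffices by compactness to consider sequences along which the spectral distribution of $D$ converges to some law $\nu$. By the Marchenko--Pastur theorem for real diagonal $D$~\cite{SB}, the spectral distribution of $Z^TDZ/q$ converges to the law whose Stieltjes transform $s(z)$ solves
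\[
 z=-\frac1s+\alpha\int\frac{t}{1+ts}\,d\nu(t).
\]
Equivalently, its $j$th free cumulant is $\alpha\int t^j\,d\nu$. The limit law of $W$ thus has first two free cumulants $0$ and $1$, and its $j$th is at most $\delta_0^{j-2}$ in absolute value for $j\ge3$. As $\delta_0\to0$, each of its moments tends to that of the semicircle law on $[-2,2]$, uniformly in $\alpha$ and $\nu$.

By the norm bound, the limit law is supported on $[-2.001,2.001]$, where $\log(2.002-t)$ is continuous. The semicircle integral of $\log(2-t)$ is $1/2$, so that of $\log(2.002-t)$ is larger. For small enough $\delta_0$, the limit of $q^{-1}\log\det(2.002I-W)$ therefore exceeds $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
Put $N=\alpha q$, and draw $g_0,\ldots,g_N$ independently from the standard Gaussian law. Let $\mathcal N$ count the critical points of $T$ on $S^q$ with Hessian at most $-I$. All derivatives on the sphere are Riemannian. We write $o(1)$ for a quantity that becomes arbitrarily small when first $\alpha$, and then $q$, is taken large enough.

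\emph{Step 1: the expected count.}
Let $T_0=T-\langle g_0,\cdot\rangle$. A point $x$ is critical for $T$ exactly when $g_0=\mu x-\nabla T_0(x)$ for some $\mu\in\R$. The Hessian of $T$ is then $-J$, where $J=\mu I-\nabla^2T_0(x)$. The map $(x,\mu)\mapsto\mu x-\nabla T_0(x)$ has Jacobian $|\det J|$. Apply the area formula to the integral over $g_0$, and use rotation invariance. For any fixed $x$, this gives
\begin{equation}\label{eq:kacrice}
 \E\mathcal N=\operatorname{vol}(S^q)\int_\R\varphi_1(\mu)\,
 \E\bigl[\varphi_q(\nabla T_0(x))\det(J)\,1_{\{J\succeq I\}}\bigr]\,d\mu,
\end{equation}
where $\varphi_k$ is the standard Gaussian density on $\R^k$.

Let $y_j=\langle g_j,x\rangle$, and let the rows of $Z$ be the tangential parts of $g_1,\ldots,g_N$. Then $y$ and $Z$ are independent and standard Gaussian. With $v=(\chi'(y_j))_j$ and $D_0=\diag(\chi''(y_j))$,
\[
 \nabla T_0(x)=Z^Tv,\qquad
 \nabla^2T_0(x)=Z^TD_0Z-\sum_jy_j\chi'(y_j)\,I .
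\]
Condition on $y$, and complete the square in each column of $Z$. For every measurable $\Psi\ge0$,
\begin{equation}\label{eq:tilt}
 \E[\varphi_q(Z^Tv)\Psi(Z)]=\bigl(2\pi(1+\|v\|^2)\bigr)^{-q/2}\,\E\Psi(SZ),
 \qquad S=(I+vv^T)^{-1/2}.
\end{equation}
This replaces $D_0$ by $D=SD_0S$. We have $\|D\|\le\|D_0\|$, and $D-D_0$ has rank at most two. Since $y\chi'(y)-\chi''(y)=3\chi(y)$, the matrix $J$ is replaced by
\begin{equation}\label{eq:J}
 \Bigl(\mu+3\sum_j\chi(y_j)+\tr(D_0-D)\Bigr)I-\sqrt q\,\|D\|_F\,W,
\end{equation}
with $W$ as in Lemma~\ref{lem:matrix}.

\emph{Step 2: an event for $y$.}
Under the standard Gaussian law $\nu_0$, the functions $\chi^2,\chi'^2,\chi''^2$ have means $6,18,36$. Put $\vartheta=4.01/(6\sqrt\alpha)$, and define a law $\nu$ by
\[
 \frac{d\nu}{d\nu_0}(y)=\frac{(1+\vartheta\chi(y))\,1_{\{|y|\le\log\alpha\}}}{\nu_0([-\log\alpha,\log\alpha])}.
\]
It is a probability law for large $\alpha$, because $\chi$ is odd and $\vartheta\chi=o(1)$ on its support. The logarithm of the denominator is $o(1)/\alpha$. Expanding $\log(1+\vartheta\chi)$ gives
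\[
 \int\chi\,d\nu=\frac{4.01+o(1)}{\sqrt\alpha},\qquad
 \alpha\int\log\frac{d\nu}{d\nu_0}\,d\nu=\frac{4.01^2}{12}+o(1).
\]
Let $\mathcal Y$ be the event that all $|y_j|\le\log\alpha$, and that the empirical means of $\chi$, $\chi'^2$, $\chi''^2$ and $\log(d\nu/d\nu_0)$ are within $\alpha^{-2}$ of their $\nu$-means. For large $q$, the law of large numbers gives $\nu^{\otimes N}(\mathcal Y)\ge1/2$. Changing measure back to $\nu_0$ yields
\begin{equation}\label{eq:cost}
 \Pr(\mathcal Y)\ge\exp\bigl(-q\,(4.01^2/12+o(1))\bigr).
\end{equation}

\emph{Step 3: the exponent.}
On $\mathcal Y$, we have $\|D_0\|\le6\log\alpha$, so $\tr(D_0-D)$ and $\|D_0-D\|_F$ are $O(\log\alpha)$. Moreover,
\[
 \sum_j\chi(y_j)=(4.01+o(1))q\sqrt\alpha,\qquad
 \|v\|^2=(18+o(1))\alpha q,
\]
and $\tau:=\sqrt q\,\|D\|_F=(6+o(1))q\sqrt\alpha$. Lemma~\ref{lem:matrix} applies because $\log\alpha/\sqrt\alpha\to0$. For $|\mu|\le1$, the matrix~\eqref{eq:J} equals $\tau((2.005+o(1))I-W)$. With probability at least $1/2$, it is therefore at least $I$ and has determinant at least $\tau^qe^{q/2}$.

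Since $\operatorname{vol}(S^q)^{2/q}\sim2\pi e/q$, equations~\eqref{eq:kacrice}, \eqref{eq:tilt} and~\eqref{eq:cost} give
\begin{align*}
 \frac1q\log\E\mathcal N
 &\ge\frac12\log\Bigl(\frac{2\pi e}{q}\cdot\frac{36\alpha q^2e}{2\pi\cdot18\alpha q}\Bigr)-\frac{4.01^2}{12}-o(1)\\
 &=1+\frac{\log2}2-\frac{4.01^2}{12}-o(1)>0.006 .
\end{align*}
Fix an $\alpha$ for which this holds for all large $q$.

The Lagrange conditions on the sphere are $q+2$ quadratic equations in $q+2$ unknowns, and the counted points give nonsingular solutions. B\'ezout's theorem gives $\mathcal N\le2^{q+2}$. The event $\max_j\|g_j\|>q$ has probability $e^{-\Omega(q^2)}$, so its contribution to $\E\mathcal N$ tends to zero. Some realization outside this event has $\mathcal N\ge e^{q/200}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}
\label{app:many}

The following lemma adds transverse variables to a well.

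\begin{lemma}\label{lem:penalty}
Let $\mathcal W$ be a well of depth $\gamma$ for $g$. Let $\tilde g$ be continuous and satisfy
\[
 \tilde g(x,0)\le g(x)+\gamma/4,\qquad
 \tilde g(x,v)\ge g(x)-L\|v\|+K\|v\|^2
\]
for $x\in\mathcal W$ and $\|v\|\le\rho$. If $K\ge\max\{2L^2/\gamma,\,2\gamma/\rho^2\}$, then $\mathcal W\times\{\|v\|\le\rho\}$ is a well of depth $\gamma/2$ for $\tilde g$.
\end{lemma}

\begin{proof}
We have $\tilde g(x,v)\ge g(x)-\gamma/4+K\|v\|^2/2$. On the boundary of the product, this is at least $\min_{\mathcal W}g+3\gamma/4$. The minimum of $\tilde g$ on the product is at most $\min_{\mathcal W}g+\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Take $\alpha$ and $T$ from Proposition~\ref{prop:cubic}, with $q=\lfloor m/(20(\alpha+2))\rfloor$. Each occurrence of $\poly$ denotes $m^{C'}$ for some absolute constant $C'$. The vectors $a_i,b_i$ below are auxiliary Euclidean vectors; distributions enter only in the last step.

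\emph{Step 1: wells on the sphere.}
Along unit-speed great circles, the third derivative of $T$ is bounded by some $L=\poly$. Let $x^*$ be one of the critical points in Proposition~\ref{prop:cubic}. At distance $s\le1/L$ from $x^*$, Taylor's theorem gives $T\le T(x^*)-s^2/3$. Two such points are more than $1/L$ apart, since otherwise each would have a smaller value than the other. The closed balls of radius $1/(2L)$ around them are thus disjoint wells of $-T$ of depth $1/(12L^2)$.

\emph{Step 2: a matrix least-squares function.}
Let $M(x)=\sum_{j\ge1}\langle g_j,x\rangle g_jg_j^T+\ell(x)I$, where $\ell$ is a linear form. On $S^q$,
\[
 x^TM(x)x-\tr M(x)=\sum_{j\ge1}\langle g_j,x\rangle^3-\sum_{j\ge1}\|g_j\|^2\langle g_j,x\rangle-q\ell(x).
\]
Choose $\ell$ so that this equals $T(x)$. Its norm is at most $\poly$. Define
\begin{align*}
 F(x)&=\|I+\varepsilon M(x)-xx^T\|_F^2\\
 &=q+(\|x\|^2-1)^2-2\varepsilon\bigl(x^TM(x)x-\tr M(x)\bigr)+\varepsilon^2\|M(x)\|_F^2 .
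\end{align*}
Write $x=(1+s)\hat x$ with $\hat x\in S^q$ and $|s|\le1/2$. The function $(F-q)/(2\varepsilon)$ is at least $-T(\hat x)-\poly\,|s|+s^2/(2\varepsilon)$. At $s=0$, it is at most $-T(\hat x)+\varepsilon\,\poly$. For a suitable $\varepsilon=1/\poly$, Lemma~\ref{lem:penalty} shows that $F$ has at least $e^{q/200}$ disjoint wells in $\{\|x\|\le2\}$, of depth $\gamma=1/\poly$.

\emph{Step 3: an affine slice of the simplex.}
Let $\mathcal V$ be the list consisting of the $q+1$ standard basis vectors and $g_1,\ldots,g_{\alpha q}$. Then
\[
 I+\varepsilon M(x)=\sum_{v\in\mathcal V}c_v(x)vv^T,\qquad x=\sum_{v\in\mathcal V}\xi_v(x)v.
\]
Here $c_v=1+\varepsilon\ell$ and $\xi_v=\langle v,\cdot\rangle$ for basis vectors, while $c_v=\varepsilon\langle v,\cdot\rangle$ and $\xi_v=0$ for the $g_j$.

Partition $[m]$ into five groups $\Omega_1,\ldots,\Omega_5$, each of size at least $4|\mathcal V|$. In each $\Omega_l$, assign one index $i$ to each triple $(v,\sigma,\sigma')\in\mathcal V\times\{\pm1\}^2$, and put
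\[
 a_i=\sigma Rv,\qquad b_i=\sigma'Rv,\qquad
 w_{l,i}(x)=\frac1{|\Omega_l|}+\frac{(\sigma+\sigma')\xi_v(x)}{4R}+\frac{\sigma\sigma'c_v(x)}{4R^2}.
\]
For the remaining $i\in\Omega_l$, put $a_i=b_i=0$ and $w_{l,i}=1/|\Omega_l|$. Put $w_{l,i}=0$ for $i\notin\Omega_l$. Summing over signs gives
\begin{equation}\label{eq:moments}
 \sum_iw_{l,i}=1,\qquad \sum_iw_{l,i}a_i=\sum_iw_{l,i}b_i=x,\qquad
 \sum_iw_{l,i}a_ib_i^T=I+\varepsilon M(x).
\end{equation}
Choose $R=\poly$ so that $w_{l,i}(x)\ge1/(2m)$ for $i\in\Omega_l$ and $\|x\|\le2$.

Every $\beta\in\A$ can be written uniquely as
\[
 \beta=\frac15\sum_lw_l(x)+\zeta,\qquad\text{with}\quad \sum_i\zeta_i=0,\quad\sum_i\zeta_ia_i=0,
\]
by taking $x=\sum_i\beta_ia_i$. We use $(x,\zeta)$ as affine coordinates on $\A$, and restrict to $\|x\|\le2$ and $\|\zeta\|\le\rho:=1/(20m)$. In this region all $\beta_i$ are positive. The mass of $\Omega_l$ is $\pi_l=1/5+t_l$, where $t_l=\sum_{i\in\Omega_l}\zeta_i$ and $\|t\|\le1/20$. In particular, all $\beta_i\le1/4$. By~\eqref{eq:moments}, $\|\Cov_\beta(a,b)\|^2=F(x)$ when $\zeta=0$. Hence
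\begin{equation}\label{eq:slice}
 \bigl|\,\|\Cov_\beta(a,b)\|^2-F(x)\bigr|\le\poly\,\|\zeta\| .
\end{equation}

\emph{Step 4: a covariance that penalizes $\zeta$.}
Define the linear map
\[
 W_l(s,y)=s\,w_l(0)+w_l(y)-w_l(0),\qquad (s,y)\in\R\times\R^{q+1}.
\]
Since $w_l(y)$ is a probability vector for $\|y\|\le2$, we have $\|W_l(s,y)\|\le|s|+\|y\|$. For $i\in\Omega_l$, put
\[
 u_i=e_l\in\R^5,\qquad z_i=e_i-W_l(1,a_i)\in\R^m .
\]
Let $\zeta^l$ be the restriction of $\zeta$ to $\Omega_l$, and let $x^l=\sum_{i\in\Omega_l}\zeta_ia_i$. By~\eqref{eq:moments} and $W_l(1,x)=w_l(x)$,
\[
 y^l:=\sum_{i\in\Omega_l}\beta_iz_i=\zeta^l-W_l(t_l,x^l).
\]
This vector is supported on $\Omega_l$. We have the following three facts.
\begin{itemize}
\item Equation~\eqref{eq:barycenter} with five components, together with $\|t\|\le1/20$, gives $\|\Cov_\beta(u,u)\|^2\ge4/25+\|t\|^2/10$.
\item The $l$th column of $\Cov_\beta(a,u)$ is $x^l-t_lx$.
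\item The $l$th column of $\Cov_\beta(z,u)$, restricted to $\Omega_l$, is $(1-\pi_l)y^l$, and $1-\pi_l\ge3/4$.
\end{itemize}
Also, $\|\zeta^l\|\le\|y^l\|+3|t_l|+\|x^l-t_lx\|$. Since $16/9+90+1<100$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:confine}
 \|\Cov_\beta(a,u)\|^2+\Bigl(\|\Cov_\beta(u,u)\|^2-\frac4{25}\Bigr)+\|\Cov_\beta(z,u)\|^2\ge\frac{\|\zeta\|^2}{100}.
\end{equation}
All three terms on the left are nonnegative, and they vanish at $\zeta=0$.

\emph{Step 5: the model.}
For $0<\eta_1,\eta_2\le1\le\Lambda$, form the concatenated vectors
\[
 \tilde a_i=(a_i,\ \eta_1u_i,\ \eta_1z_i,\ \eta_2e_i),\qquad
 \tilde b_i=(b_i,\ \Lambda u_i,\ \eta_2e_i).
\]
The squared norm of their covariance is the sum of the squared norms of its blocks:
\begin{align*}
 \|\Cov_\beta(\tilde a,\tilde b)\|^2
 &=\|\Cov_\beta(a,b)\|^2+\Lambda^2\|\Cov_\beta(a,u)\|^2\\
 &\quad+\Lambda^2\eta_1^2\bigl(\|\Cov_\beta(u,u)\|^2+\|\Cov_\beta(z,u)\|^2\bigr)+E(\beta).
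\end{align*}
On the simplex, $0\le E\le(\eta_1^2+\eta_2^2\Lambda^2)\,\poly$, where this $\poly$ does not depend on $\eta_1,\eta_2,\Lambda$. By~\eqref{eq:slice} and~\eqref{eq:confine}, the function $\tilde g=\|\Cov_\beta(\tilde a,\tilde b)\|^2-4\Lambda^2\eta_1^2/25$ satisfies
\[
 \tilde g(x,0)=F(x)+E,\qquad
 \tilde g(x,\zeta)\ge F(x)-\poly\,\|\zeta\|+\frac{\Lambda^2\eta_1^2}{100}\|\zeta\|^2 .
\]
First choose $\eta_1=1/\poly$ so that its contribution to the bound on $E$ is at most $\gamma/8$. Next choose $\Lambda=\poly$ so that $K=\Lambda^2\eta_1^2/100$ meets the requirement of Lemma~\ref{lem:penalty}. Finally choose $\eta_2=1/\poly$ so that $E\le\gamma/4$. The lemma gives at least $e^{q/200}$ disjoint wells of depth $\gamma/2$.

On $\one^\perp$, the Gram matrices of $(\tilde a_i)$ and $(\tilde b_i)$ have eigenvalues between $\eta_2^2$ and $\poly$. Divide each by its norm, and apply Lemma~\ref{lem:realize}. By~\eqref{eq:loss}, the loss of the resulting model is $\|\Cov_\beta(\tilde a,\tilde b)\|^2$ times a factor of at least $\omega^2/\poly$. The model has $\kappa\le\poly$ and $\lambda\ge\omega^2/\poly$. Since $q=\Omega(m)$, the theorem follows.
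\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}[Proof of (a)]
The loss has the form $f=\|\mu(\beta)-a(\beta)\otimes b(\beta)\|^2$, where the joint embedding $\mu$ and the marginal embeddings $a,b$ are linear in $\beta$. Thus $f=P_3+Q_1Q_2$, where $P_3$ has degree at most three, $Q_1=\|a\|^2$ and $Q_2=\|b\|^2$.

Take finitely many disjoint wells. By Sard's theorem, we can add an arbitrarily small linear form to $P_3$ so that all critical points on $\A$ become nondegenerate. Each well still contains a critical point. Use $m-1$ coordinates on $\A$ and two further unknowns $s_1,s_2$. Each critical point gives a solution of
\[
 \nabla P_3+s_2\nabla Q_1+s_1\nabla Q_2=0,\qquad s_1=Q_1,\qquad s_2=Q_2 .
\]
These are $m+1$ equations of degree at most two. Eliminating $s_1,s_2$ from their Jacobian leaves the Hessian of $P_3+Q_1Q_2$, so the solutions are nonsingular. B\'ezout's theorem bounds their number by $2^{m+1}$.
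\end{proof}

\begin{proof}[Proof of (b)]
Rescale $f$ so that $\lambda=1$. On the simplex, $0\preceq C_\beta\preceq\diag(\beta)$, $\|C_\beta\|_F\le1$ and $\|X_h\|_F\le3\|h\|$. Equations~\eqref{eq:sandwich} and~\eqref{eq:hessian} give $\|\nabla f\|\le6\kappa$ and $\|\nabla^2f\|\le22\kappa$ there.

Choose a minimizer in each well. These are critical points. The segment between two of them crosses the boundary of a well, so they are at least $\gamma/(6\kappa)$ apart. Group them according to $S=\{i\mid\beta_i>1/(8\kappa)\}$. Since $|S|\le8\kappa$, there are at most $(m+1)^{8\kappa}$ groups.

Fix $S$, and define
\[
 V_S=\{h\perp\one\mid h_i=(Gh)_i=(Hh)_i=0\text{ for all }i\in S\}.
\]
Its codimension in $\one^\perp$ is at most $24\kappa$. Let $\beta$ be any point of the simplex with $\beta_i\le1/(8\kappa)$ outside $S$. The principal submatrix of $C_\beta$ outside $S$ has norm at most $1/(8\kappa)$. The diagonal entries of $X_h$ are $h_i(1-2\beta_i)$. For $h\in V_S$, equation~\eqref{eq:hessian} therefore gives
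\[
 \nabla^2f(\beta)[h,h]\ge\bigl(2(3/4)^2-1/2\bigr)\|h\|^2\ge\tfrac12\|h\|^2 .
\]

Let $\beta,\beta'$ be two critical points in this group, and let $\bar M$ be the average Hessian along the segment between them. Then $\bar M(\beta-\beta')=0$. Write $\beta-\beta'=h+h'$ with $h\in V_S$ and $h'\perp V_S$. We obtain
\[
 \tfrac12\|h\|^2\le h^T\bar Mh=-h^T\bar Mh'\le22\kappa\|h\|\|h'\| .
\]
Hence $\|\beta-\beta'\|\le45\kappa\|h'\|$, and $\|h'\|\ge\gamma/(270\kappa^2)$. Project the group onto the orthogonal complement of $V_S$ in $\one^\perp$. The images are $\gamma/(270\kappa^2)$-separated points of a unit ball of dimension at most $24\kappa$. By volume comparison, there are at most $(1+540\kappa^2/\gamma)^{24\kappa}$ of them.
\end{proof}

\end{document}
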